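\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On Exact Learning Monotone DNF with Concentrations\\ from Membership Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning a monotone DNF with $s$ terms of size at most $r$ from membership
queries models the search for sets of chemicals that react. In that model a
chemical is either present or absent. In this paper, we ask how many queries are
needed when the reactions also depend on the concentrations. We consider terms
in which every variable must reach its own level, and terms in which a product
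of powers of the variables must exceed a threshold. The second problem is the
same as learning a sparse covering linear program from feasibility queries.

We first show that the second problem needs
$\Omega\big(\binom{s-1+r/2}{s-1}\big)$ queries. We then give algorithms for both
problems that meet this bound up to a factor $O(\sqrt{\min(r,s)}\log s)$ and an
additive information-theoretic term. For fixed $r$ or fixed $s$, our bounds for
both problems are tight up to a constant. The algorithms rest on an upper bound
theorem in which the dimension does not appear: the projection of a covering
polyhedron with $s$ constraints on a random set of coordinates, each kept with
probability $p$, has at most $(1-p^2)^{-s}$ vertices in expectation.
\end{abstract}

\section{Introduction}
We consider monotone DNF formulas with at most $s$ terms of size at most $r$
($s$-term $r$-MDNF) whose $n$ variables are quantities rather than bits. Abasi,
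Bshouty and Mazzawi \cite{ABM14} showed that in the Boolean case, for fixed $r$,
the cost of learning from membership queries is $s^{r/2+O(1)}+O(s\log n)$. We
ask whether the exponent $r/2$ survives when the learner must also find out how
much of each variable a term needs.

\subsection{Learning Reactions with Concentrations}
In the chemical application of the Boolean problem \cite{AC08,ABM14}, a variable
is a chemical, a term is a reaction and a query is a test tube. The answer tells
whether some reaction is detected. Now let $x_i$ be the concentration of the
$i$th chemical. There are two simple rules for when a reaction among the
chemicals in a set $I$ is detected:
$$\bigwedge_{i\in I}[x_i\ge \tau_i]
\qquad\mbox{and}\qquad
\Big[\prod_{i\in I}x_i^{w_i}>2^{-\theta}\Big].$$
We call the first a {\it level term}. Here each chemical must reach a level that
depends on the reaction. We call the second a {\it product term}. Here the rate
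given by the law of mass action must exceed a detection limit. The parameters
$\tau_i$, $w_i$ and $\theta$ are unknown integers between $1$ and $q$.

A disjunction of level terms is a union of orthants in a grid, and $q=1$ is the
Boolean case. In logarithmic coordinates, the zeros of a disjunction of product
terms are the feasible points of a covering linear program with $s$ constraints,
each having at most $r$ variables.

The exponent $r/2$ enters these problems in two unrelated ways. With many
variables and no concentrations, $s$ terms of size two can make about $\sqrt s$
variables pairwise incompatible. Locating the $r$ variables of one more term
then costs about $s^{r/2}$ queries. With only $r$ variables and many
concentrations, the zeros of $s$ terms can have about $s^{\lfloor r/2\rfloor}$
corners, and one more term can hide at any of them. Our learner must find both
the variables and the corner, so one may expect the two costs to multiply. We
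show that they do not.

\subsection{Previous Results}
For the Boolean case, Angluin and Chen \cite{AC08} proved a lower bound of about
$(2s/r)^{r/2}$ when $s$ is much larger than $r$. In \cite{ABM14}, Abasi, Bshouty
and Mazzawi proved a lower bound of about $(r/s)^{s-1}$ when $r>s$. Apart from
an additive $O(rs\log n)$, their randomized algorithms ask
$\binom{s+r}{s}\cdot poly(r)$ queries when $r>s$ and $2^{O(r)}s^{r/2+O(1)}$
queries when $r\le s$. The latter leaves a gap of about $r^{r/2}$. Terms of
equal or almost equal size, and formulas of low degree, are studied in
\cite{AC06,CFS18,BHW22}. The algorithm of \cite{ABM14} for $r\le s$ tries all
relevant settings of the frequent variables. With levels, one variable can have
about $s$ relevant values, so this step alone can cost about $s^r$.

For monotone functions on a grid, Ehlers \cite{E15} gave an algorithm that asks
$O(n\log(q+1))$ queries per term and one query per maximal zero. The Boolean
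version of this idea goes back to Gainanov \cite{G84}. Goldberg and Kwek
\cite{GK00} learn a rational polytope from membership queries at a cost that
depends polynomially on its total number of faces. For fixed $n$, the largest
possible number of maximal zeros, or of faces, is $\Theta(s^{\lfloor n/2\rfloor})$
\cite{M70,BPS98,KRSV08}. For large $n$ it is at least $2^s$, even when $r=2$.
Learning over lattices with the help of equivalence queries is studied in
\cite{B25}. We know of no earlier work on learning small terms over many
non-Boolean variables from membership queries alone.

\subsection{Our Results}
Throughout the paper $s\ge 2$ and $2\le r\le n$. Our bounds are stated in terms
of
$$B=\binom{s-1+r/2}{s-1}=\prod_{i=1}^{s-1}\left(1+\frac{r}{2i}\right).$$

We first prove the lower bound $\Omega(B+rs\log(nq))$ for product terms. It
holds for all $r$ and $s$ once $n$ and $\log q$ exceed small polynomials in $r$
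and $s$. For level terms, the known Boolean constructions give the same bound
with $B/2^{O(\min(r,s))}$ in place of $B$.

We then give four algorithms, each of which works for both kinds of terms. For
$r>s$, Algorithm~I is randomized and asks $O(\sqrt s\,B+rs\log(nq))$ queries.
Algorithm~II is its deterministic version. For $r\le s$, Algorithm~III is
randomized and asks $O(\sqrt r(\log s)B+rs\log(nq))$ queries. Algorithm~IV never
errs, and for fixed $r$ it asks
$$O\big(s^{r/2}+s\log(nq)\big)$$
queries in expectation, which is optimal.

The bounds are collected in the following table. Constant factors and the
additive term $rs\log(nq)$, which is common to all entries, are not shown.
\begin{center}
\begin{tabular}{|l|c|c|l|l|c|}
\hline
 & \multicolumn{2}{c|}{Lower Bound} & & & Upper Bound\\
$r,s$ & Level & Product & Algorithm & Type & (both kinds)\\
\hline\hline
$r>s$ & $B/2^{O(s)}$ & $B$ & Alg. I & Monte Carlo & $\sqrt s\,B$\\
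\cline{4-6}
 & & & Alg. II & Det. & $r\sqrt s(\log s)B$\\
\hline
$r\le s$ & $B/2^{O(r)}$ & $B$ & Alg. II & Det. & $s\sqrt r(\log s)B$\\
\cline{4-6}
 & & & Alg. III & Monte Carlo & $\sqrt r(\log s)B$\\
\cline{4-6}
 & & & Alg. IV & Las Vegas & $e^rB$\\
\hline
\end{tabular}
\end{center}

Algorithm~I can be run for all $r$ and $s$, and its expected time is
$B\cdot poly(n,s,\log q)$. For the other three algorithms we bound only the
number of queries.

Taking $q=1$ improves the randomized Boolean bounds of \cite{ABM14} in both
ranges. For $r\le s$, the gap $r^{r/2}$ becomes $2^{O(r)}$. At $r=s$, the bound
$\binom{s+r}{s}\approx 4^s$ that comes from cover-free families becomes
$O(2.6^s)$.

The main tool is Theorem~\ref{main}, the bound $(1-p^2)^{-s}$ stated in the
abstract. We derive it from Stanley's theory of local $h$-polynomials
\cite{S92}. The closest earlier use of that theory that we know is by Miller,
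Sturmfels and Yanagawa \cite{MSY00}, who obtained from it a {\it lower} bound on
the number of irreducible components of a generic monomial ideal.

\section{Definitions and Notations}
We write $[j]=\{1,\ldots,j\}$, and $\log$ is the logarithm to base $2$. A
condition in square brackets is $1$ if it holds and $0$ otherwise. A set
$S\subseteq[n]$ is {\it $p$-random} if it contains each element independently
with probability $p$.

Let $I\subseteq [n]$ be nonempty. A {\it level term} with {\it support} $I$ is a
function $\bigwedge_{i\in I}[x_i\ge\tau_i]$ on $\{0,1,\ldots,q\}^n$, where
$\tau_i\in[q]$. A {\it product term} with support $I$ is a function
$[\prod_{i\in I}x_i^{w_i}>2^{-\theta}]$ on $[0,1]^n$, where $w_i,\theta\in[q]$.
For product terms we always use the coordinates $t_i=-\log x_i\in[0,\infty]$, in
which the term is
$$[\ip{w}{t}<\theta],\qquad \ip{w}{t}=\sum_{i\in I}w_it_i .$$
The {\it size} of a term is $|I|$. The $i$th variable is {\it absent} in an
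assignment if $x_i=0$, that is, $t_i=\infty$. A term of either kind is $0$ when
one of its variables is absent.

A {\it formula} is a disjunction of terms of one kind. It is an {\it $s$-term
$r$-MDNF} if it has at most $s$ terms, all of size at most $r$. A {\it
subformula} of $f$ is a disjunction of some of the terms of $f$. For
$S\subseteq[n]$, we denote by $f_S$ the subformula of all terms whose support is
contained in $S$. If the variables outside $S$ are absent in $a$, then
$f(a)=f_S(a)$.

A {\it covering polyhedron with $s$ constraints} is a set
$$P=\{t\in\R_{\ge0}^n\ :\ \ip{w^{(j)}}{t}\ge\theta_j\mbox{ for all }j\in[s]\},$$
where the $w^{(j)}$ are nonzero nonnegative real vectors. It is the sum of the
convex hull of its vertices and $\R^n_{\ge 0}$. Let $P_S\subseteq\R_{\ge 0}^S$ be
the covering polyhedron of the constraints whose support is contained in $S$.
This is the projection of $P$ on the coordinates in $S$, since the other
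constraints can be met by making the other coordinates large. If $f$ has product
terms, then its finite zeros form a covering polyhedron $P(f)$.

An {\it $S$-corner} of $f$ is an assignment in which the variables outside $S$
are absent and whose restriction to $S$ is
\begin{itemize}
\item a maximal zero of $f_S$ in $\{0,\ldots,q\}^S$, for level terms;
\item a vertex of $P(f)_S$, for product terms.
\end{itemize}
We denote the number of $S$-corners of $f$ by $\nu(f,S)$. In particular
$\nu(f,\emptyset)=1$. The next lemma is the principle behind the algorithms in
\cite{G84,E15}.

\begin{lemma}\label{corner}
Let $h$ be a subformula of $f$ and $S\subseteq[n]$.
\begin{enumerate}
\item If $f$ is $0$ in all the $S$-corners of $h$, then $h_S\equiv f_S$.
\item An $S$-corner of $h$ in which $f$ is $0$ is an $S$-corner of $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every zero of $f_S$ is a zero of $h_S$. A maximal or extreme point of a set
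remains so in any subset that contains it, which gives item 2. For item 1 with
level terms, every zero of $h_S$ lies below a maximal one, and $f_S$ is
monotone. With product terms, $P(f)_S$ is convex and closed upward. So if it
contains the vertices of $P(h)_S$, then it contains $P(h)_S$. The two polyhedra
are then equal, and so are all their projections. The projections account for
the assignments that have absent variables.
\end{proof}

\subsection{Learning Model}
The learner knows $n,q,r,s$ and the kind of the terms. It may ask for the value
of the target $s$-term $r$-MDNF $f$ in any assignment. For product terms, each
$t_i$ in a query is a rational number or $\infty$. The learner must output a
formula equivalent to $f$. A Monte Carlo algorithm must succeed with probability
at least $3/4$, and a Las Vegas algorithm must always succeed. For randomized
algorithms we count the expected number of queries on the worst target.

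All our algorithms use the parameters
\begin{equation}\label{pT}
p_0=\sqrt{\frac{r}{r+2(s-1)}},\qquad T=p_0^{-r}(1-p_0^2)^{-(s-1)} .
\end{equation}
With $\sigma=s-1$ and $\kappa=r/2$ we have
$T=(\sigma+\kappa)^{\sigma+\kappa}/(\sigma^\sigma\kappa^\kappa)$. Stirling's
formula and the inequality $1+z\le e^z$ give
\begin{equation}\label{TB}
T=\Theta\big(\sqrt{\min(r,s)}\,B\big),\qquad
T\le\min\left\{\Big(e+\frac{e\sigma}{\kappa}\Big)^{\kappa},\
\Big(e+\frac{e\kappa}{\sigma}\Big)^{\sigma}\right\}.
\end{equation}

\subsection{Triangulations of a Simplex}\label{tri}
Let $\Gamma$ be a geometric triangulation of the simplex spanned by the unit
vectors $e_1,\ldots,e_n$. For $S\subseteq[n]$, the simplices of $\Gamma$ that
lie in the face spanned by $\{e_i:i\in S\}$ form a triangulation $\Gamma_S$ of
that face. Its {\it $h$-polynomial} is
$$H_S(z)=\sum_{F\in\Gamma_S}z^{|F|}(1-z)^{|S|-|F|},$$
where $|F|$ is the number of vertices of $F$ and the empty simplex is included.
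Thus $H_S(1)$ is the number of maximal simplices of $\Gamma_S$. The {\it local
$h$-polynomials} $\ell_W(z)=\sum_{i=0}^{|W|}\ell_{W,i}z^i$ are defined by
\begin{equation}\label{local}
H_S(z)=\sum_{W\subseteq S}\ell_W(z)\qquad\mbox{for all }S\subseteq[n].
\end{equation}
We use two results of Stanley. The first is \cite[Theorem 3.3 and Corollary
4.7]{S92}; see also \cite[Theorem 2.6]{At14}.

\begin{lemma}\label{sym}
For every $W\subseteq [n]$ and $0\le i\le|W|$ we have
$\ell_{W,i}=\ell_{W,|W|-i}\ge0$.
\end{lemma}

The second is the upper bound theorem for Cohen--Macaulay complexes \cite{S75},
which applies to every triangulated ball.

\begin{lemma}\label{ubt}
If $\Gamma$ has at most $n+s$ vertices, then every coefficient of $H_{[n]}(z)$
is at most the corresponding coefficient of
$(1-z)^{-s}=\sum_{i\ge 0}\binom{s+i-1}{i}z^i$.
\end{lemma}

\section{Lower Bounds}
In this section we assume that $n\ge r(r+s)$. All the bounds are for Monte Carlo
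algorithms, and so they also hold for Las Vegas and deterministic algorithms.

\subsection{General Lower Bounds}
We begin with two standard arguments.

\begin{lemma}\label{info}
For either kind of terms, learning $s$-term $r$-MDNF needs $\Omega(rs\log(nq))$
queries.
\end{lemma}
\begin{proof}
Choose $s$ distinct supports of size exactly $r$. For each of them choose the
levels, or the weights with $\theta=1$. Different choices give different
functions $f$, as one sees from the functions $f_I$ with $|I|=r$. Since
$\binom nr/s\ge(n/r)^{r-1}\ge n^{r/4}$, the number of targets is at least
$n^{rs/4}q^{rs}$. Suppose an algorithm asks $Q$ queries in expectation, and stop
it after $4Q$ queries. It still succeeds with probability $1/2$. For some fixed
coins it then learns half of the targets, while having at most $2^{4Q}$ outputs.
\end{proof}

\begin{lemma}\label{hide}
Let $h$ be an $(s-1)$-term $r$-MDNF. Let $M_1,\ldots,M_L$ be terms of size at
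most $r$ such that the sets $A_j=\{a: h(a)=0,\ M_j(a)=1\}$ are nonempty and
pairwise disjoint. Then learning $s$-term $r$-MDNF needs at least $L/2$ queries.
\end{lemma}
\begin{proof}
Run the algorithm on $h$ and on $h\vee M_j$ with the same coins. With
probability at least $1/2$ both runs succeed. They then differ, so the run on
$h$ asks a query in $A_j$. Now sum over $j$.
\end{proof}

The Boolean constructions of \cite{AC08,ABM14} apply to level terms, with all
the levels equal to $1$.

\begin{corollary}\label{levellb}
For level terms and every $q$, learning $s$-term $r$-MDNF needs
$B/2^{O(\min(r,s))}$ queries.
\end{corollary}
\begin{proof}
Let $\sigma=s-1$. If $r\le\sigma$, let the terms of $h$ be the edges of $r$
disjoint cliques, each on $\lceil\sqrt{\sigma/r}\,\rceil$ variables. Let the
$M_j$ be the terms that take one variable from each clique. Then
$L\ge(\sigma/r)^{r/2}$. If $r>\sigma$, let $h$ have $\sigma$ disjoint terms of
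size $\lceil r/\sigma\rceil$. Let the $M_j$ be the terms that take all the
variables but one from each of them. Then $L\ge(r/\sigma)^\sigma$. The result
follows from Lemma~\ref{hide} and (\ref{TB}).
\end{proof}

\subsection{A Lower Bound for Product Terms}
For product terms there is no exponential loss. The construction puts the dual
of a cyclic polytope \cite{Ga63} in covering form. When $r$ is odd, one clique
supplies the remaining half of the exponent.

\begin{theorem}\label{productlb}
For product terms and $q\ge(r+s)^{2r+5}$, learning $s$-term $r$-MDNF needs at
least $B/14$ queries.
\end{theorem}
\begin{proof}
Let $k=\lfloor r/2\rfloor$ and $d=2k$. Let $1\le m\le s-1$, $N=d+m$ and
$\epsilon=N^{-d-3}$. For $J\subseteq[N]$ put $u_J(z)=\prod_{j\in J}(z-j)$, and
let $u=u_{[d]}$.

For $t\in\R^d$, let $g_t$ be the polynomial of degree at most $d$ that has
$g_t(i)=t_i$ for $i\in[d]$ and whose coefficient of $z^d$ is $2\sum_it_i-1$. If
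$b_1,\ldots,b_d$ is the Lagrange basis for the nodes $1,\ldots,d$, then
$$g_t(j)=\sum_{i=1}^d\big(2u(j)+b_i(j)\big)t_i-u(j).$$
For $d<j\le N$, the number $b_i(j)$ is an integer, $|b_i(j)|\le u(j)$ and
$1\le u(j)\le N^d$. So $[g_t(j)<0]$ is a product term with support $[d]$. Let
$h$ be the disjunction of these $m$ terms. In every finite zero $t$ of $h$ we
have $g_t(j)\ge0$ for all $j\in[N]$.

Let ${\cal J}$ be the family of all sets $J\ne[d]$ that are unions of $k$
disjoint pairs $\{j,j+1\}\subseteq[N]$. Then
$|{\cal J}|=\binom{m+k}{k}-1\ge\frac12\binom{m+k}{k}$. For $J\in{\cal J}$ define
$$M_J=\Big[\sum_{j\in J}g_t(j)<\epsilon\Big].$$
Since $J$ contains some $j>d$, dividing by $\epsilon$ shows that $M_J$ is a
product term with support $[d]$. Its parameters are at most
$3dN^{2d+3}\le q$.

We first show that $M_J$ is $1$ in some zero of $h$. The polynomial $u_J$ is
nonnegative on the integers, and $\sum_{i\in[d]}u_J(i)\ge1$ because $J\neq[d]$.
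Let $\gamma=1/(2\sum_{i\in[d]}u_J(i)-1)>0$ and $t_i=\gamma u_J(i)$. Then
$2\sum_it_i-1=\gamma$, so $g_t=\gamma u_J$. Hence $h(t)=0$ and $M_J(t)=1$.

Now suppose that $h(t)=0$ and $M_J(t)=M_{J'}(t)=1$ for $J\ne J'$. Then $t$ is
finite, and $0\le g_t(j)<\epsilon$ for $d+1$ distinct $j\in[N]$. By
interpolation at these points, the coefficient $\lambda$ of $z^d$ in $g_t$
satisfies $|\lambda|\le N\epsilon$, and every $t_i=g_t(i)$ is at most
$N^{d+1}\epsilon$. This gives the contradiction
$$1=2\sum_it_i-\lambda\le(2dN^{d+1}+N)\epsilon\le 2N^{d+2}\epsilon<1.$$

If $r$ is even, take $m=s-1$. Then Lemma~\ref{hide} applies with $L\ge B/2$.

If $r$ is odd, let $\sigma=s-1$, $c=\lceil\sqrt{\sigma/(2k)}\,\rceil$ and
$m=\sigma-\binom c2$. Since $\binom c2\le(c-1)^2\le\sigma/(2k)$, we have $m\ge1$
and $(m/\sigma)^k\ge1/2$. Take $c$ new variables with logarithmic coordinates
$y_1,\ldots,y_c$, and add to $h$ the terms $[y_i+y_{i'}<1]$ for $i<i'$. For
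$J\in{\cal J}$ and $i\in[c]$ define
$$M_{J,i}=\Big[y_i+\sum_{j\in J}g_t(j)<\epsilon\Big].$$
This term has size $r$. It is $1$ in the zero of $h$ that has $t$ as above,
$y_i=0$, and $y_{i'}=1$ for $i'\ne i$. In a zero of $h$ all the summands are
nonnegative, so $M_{J,i}=1$ implies $M_J=1$ and $y_i<1/2$. This determines both
$J$ and $i$. Hence Lemma~\ref{hide} applies with
$$L\ge\frac c2\binom{m+k}{k}\ge\frac c2\Big(\frac m\sigma\Big)^k
\binom{\sigma+k}{k}\ge\frac c4\binom{\sigma+k}{k}.$$
On the other hand,
$$\frac{B}{\binom{\sigma+k}{k}}=\prod_{i=k+1}^{\sigma+k}\Big(1+\frac1{2i}\Big)
\le\prod_{i=k+1}^{\sigma+k}\sqrt{\frac{i}{i-1}}
=\sqrt{1+\frac\sigma k}\le\sqrt3\,c .$$
Therefore $L\ge B/7$, and the result follows.
\end{proof}

\section{The Corners of a Random Restriction}
In this section, we prove the following bound. It does not depend on $n$, on $q$
or on the sizes of the terms.

\begin{theorem}\label{main}
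Let $0<p<1$ and let $S\subseteq[n]$ be $p$-random.
\begin{enumerate}
\item If $P$ is a covering polyhedron with $s$ constraints, then the expected
number of vertices of $P_S$ is at most $(1-p^2)^{-s}$.
\item If $f$ is a formula with at most $s$ terms, of either kind, then
$\E[\nu(f,S)]\le(1-p^2)^{-s}$.
\end{enumerate}
This holds for every $s\ge 0$.
\end{theorem}

For $s$ disjoint terms of size two the expectation is $(1+p^2)^s$. So the
coefficient of $p^2$ cannot be lowered, even in the Boolean case.

We first prove the bound for triangulations. We then pass to polyhedra, and from
polyhedra to level terms.

\begin{lemma}\label{face}
Let $\Gamma$ be a triangulation as in Subsection~\ref{tri} with at most $n+s$
vertices. If $S$ is $p$-random, then $\E[H_S(1)]\le(1-p^2)^{-s}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{sym} and the inequality between the arithmetic and geometric
means, for every $W$,
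$$\ell_W(p^2)=\sum_{i=0}^{|W|}\ell_{W,i}\,\frac{p^{2i}+p^{2(|W|-i)}}{2}
\ \ge\ p^{|W|}\ell_W(1).$$
Since $\Pr[W\subseteq S]=p^{|W|}$, using (\ref{local}) twice gives
$$\E[H_S(1)]=\sum_{W\subseteq[n]}p^{|W|}\ell_W(1)
\le\sum_{W\subseteq[n]}\ell_W(p^2)=H_{[n]}(p^2).$$
By Lemma~\ref{ubt}, this is at most $(1-p^2)^{-s}$.
\end{proof}

\begin{lemma}\label{fan}
For every covering polyhedron $P$ with $s$ constraints there is a triangulation
$\Gamma$ with at most $n+s$ vertices such that, for every $S$, the polyhedron
$P_S$ has at most $H_S(1)$ vertices.
\end{lemma}
\begin{proof}
For a vertex $v$ of $P$, let $C_v$ be the cone of all $c\in\R^n$ for which $v$
minimizes $\ip{c}{t}$ over $P$. These cones and their faces form the normal fan
of $P$. Their union is $\R^n_{\ge0}$, and their extreme rays are spanned by
vectors among $e_1,\ldots,e_n,w^{(1)},\ldots,w^{(s)}$. Intersecting the fan with
the hyperplane $\sum_ic_i=1$ gives a polytopal subdivision of the simplex with
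at most $n+s$ vertices. A polytopal subdivision can be refined to a
triangulation without new vertices, by pulling its vertices one after the other
\cite{DRS10}. Let $\Gamma$ be such a refinement.

Let $S\ne\emptyset$, the empty case being trivial. For every maximal simplex $F$
of $\Gamma_S$, fix a vertex $v(F)$ of $P$ with $F\subseteq C_{v(F)}$. Let $v'$ be
a vertex of $P_S$. It is the unique minimizer over $P_S$ of some $\ip{c}{t}$,
where $c\ge0$ is supported in $S$ and $\sum_ic_i=1$. The point $c$ lies in a
maximal simplex $F$ of $\Gamma_S$. Then $v(F)$ minimizes $\ip{c}{t}$ over $P$,
so its projection minimizes it over $P_S$ and must be $v'$. Thus every vertex of
$P_S$ is the projection of one of the $H_S(1)$ points $v(F)$.
\end{proof}

The next lemma replaces levels by powers of a large number. This device is used
for monomial ideals in \cite{BPS98}.

\begin{lemma}\label{trop}
For every formula $f$ with $s$ level terms there is a covering polyhedron $P$
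with $s$ constraints such that, for every $S$, the polyhedron $P_S$ has at least
$\nu(f,S)$ vertices.
\end{lemma}
\begin{proof}
Let $K=n^2+1$. Replace each term $\bigwedge_{i\in I}[x_i\ge\tau_i]$ by the
constraint $\sum_{i\in I}K^{\tau_i}t_i\ge1$, which has the same support. For
$t\in P_S$ and $i\in S$, let $\rho(t)_i$ be the largest $b\in\{0,\ldots,q\}$ with
$K^bt_i<1/n$, and $0$ if there is none. Every term of $f_S$ has an index $i$
with $K^{\tau_i}t_i\ge1/n$, and for this index $\rho(t)_i<\tau_i$. So $\rho(t)$
is a zero of $f_S$.

Let $a$ be a maximal zero of $f_S$. Every term of $f_S$ has an index $i$ with
$\tau_i\ge a_i+1$, so the point $(K^{-a_i-1})_{i\in S}$ is in $P_S$. Hence the
minimum of $\sum_{i\in S}K^{a_i+1}t_i$ over $P_S$ is at most $n$. A vertex $v$
that attains it satisfies $K^{a_i}v_i\le n/K<1/n$ for all $i\in S$. Therefore
$\rho(v)\ge a$, and by maximality $\rho(v)=a$. So every maximal zero of $f_S$ is
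the image of a vertex of $P_S$.
\end{proof}

We can now prove Theorem~\ref{main}. Item 1 follows from Lemmas~\ref{face}
and~\ref{fan}. Item 2 is item 1 applied to $P(f)$ for product terms, and to the
polyhedron of Lemma~\ref{trop} for level terms.

\section{Almost Optimal Algorithms}
In this section, we first show how to turn a positive answer into a new term. We
then give Algorithms I and II, which are at their best when $r>s$, and
Algorithms III and IV for $r\le s$. In all of them, $h$ is the subformula of the
terms of $f$ found so far, and initially $h\equiv0$.

\subsection{Learning One Term}
\begin{lemma}\label{find}
Let $h$ be a known subformula of the target $f$. Given an assignment $a$ with
$h(a)=0$ and $f(a)=1$, a term of $f$ that is not in $h$ can be found with
$O(r\log(nq))$ queries in polynomial time.
\end{lemma}
\begin{proof}
For $J\subseteq[n]$, let $a^J$ be $a$ with the variables outside $J$ made
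absent. The map $J\mapsto f(a^J)$ is a Boolean monotone DNF. Its terms are the
supports of the terms of $f$ that are $1$ in $a$. By \cite[Lemma 6]{ABM14}, one
of its minterms $I$ can be found with $O(r\log n)$ queries. Thus $|I|\le r$, and
some term with support $I$ is $1$ in $a$. From now on the variables outside $I$
are absent in all the queries. Assume w.l.o.g.\ that $I=[d]$.

For level terms, start from $a^I$. For $i=1,\ldots,d$, use binary search to
lower the $i$th entry as far as possible while $f$ stays $1$. This takes
$O(r\log(q+1))$ queries. The result is a minimal assignment in which $f$ is $1$,
so it lists the levels of a term of $f$. This term is $1$ in $a$, and so it is
not in $h$.

For product terms, we first move to a point with a short description. The
restriction of $a$ to $I$ is finite and lies in $P(h)_I$. By Carath\'eodory's
theorem, it dominates a convex combination of at most $r+1$ vertices of
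$P(h)_I$, and these can be found in polynomial time \cite{GLS88}. A term with
support $I$ that is $1$ in $a$ must be $1$ in one of these vertices. So with
$r+1$ queries we find a vertex $v$ with $f(v)=1$ and $h(v)=0$. By Cramer's rule,
its entries have a common denominator $D\le(rq)^r$.

Let $K=4(rq)^2$ and $t_i=v_i+K^{-i}/D$ for $i\in[d]$. Write $|w|=\sum_iw_i$ and
define
$$\phi=\max\frac{\theta-\ip{w}{t}}{|w|},$$
where the maximum is over the terms $[\ip{w}{t}<\theta]$ of $f_I$. A term that is
$1$ in $v$ has $D(\theta-\ip{w}{v})\ge1>\sum_iw_iK^{-i}$. So $0<\phi\le q$. For
$\lambda\ge0$, the function $f$ is $1$ in $(t_1+\lambda,\ldots,t_d+\lambda)$ if
and only if $\lambda<\phi$. Hence binary search finds $D\phi$ with error at most
$K^{-d-1}/2$ using $O(r\log(rq))$ queries.

Let $(w,\theta)$ attain the maximum. Then $\ip{w}{v}\le\ip{w}{t}<\theta$, so this
term is $1$ in $v$ and is not in $h$. It remains to decode it. We have
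$$D\phi=c_0-\sum_{i=1}^dc_iK^{-i},\qquad\mbox{where}\quad
c_0=\frac{D(\theta-\ip{w}{v})}{|w|},\quad c_i=\frac{w_i}{|w|}.$$
Every $c_j$ is a fraction with denominator at most $rq$, and two distinct such
fractions differ by at least $4/K$. Also $c_1,\ldots,c_d$ are nonnegative and
sum to $1$. So once $c_0,\ldots,c_{j-1}$ are known, our estimate of $D\phi$
gives $c_j$ with error at most $1/K+1/(2K)<2/K$. This determines $c_j$, which
can be computed by continued fractions. We obtain $w/|w|$ and $\theta/|w|$, and
these define the term.
\end{proof}

Following \cite{ABM14}, we name this procedure {\bf Find-Term}. Each of our
algorithms calls it at most $s$ times, at a total cost of $O(rs\log(nq))$
queries. In the proofs below we count only the other queries.

\subsection{The case $r>s$}
Both algorithms of this subsection find one term in each stage. They rely on the
following test.

\begin{lemma}\label{test}
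If $h\not\equiv f$, then there is a set $I$ of size at most $r$ such that, for
every $S\supseteq I$, the target $f$ is $1$ in some $S$-corner of $h$.
\end{lemma}
\begin{proof}
Some term of $f$ is $1$ in a zero $a$ of $h$. Let $I$ be its support. For
$S\supseteq I$ we have $f_S(a)=1$ and $h_S(a)=0$. Now apply item 1 of
Lemma~\ref{corner}.
\end{proof}

\subsubsection{Randomized Algorithm}
Algorithm~I is given in Figure~\ref{AlgI}. Recall $p_0$ and $T$ from (\ref{pT}).

\begin{figure}[h!]
\begin{center}
\fbox{\begin{minipage}{28em}
\begin{tabbing}
xxx\=xxx\=xxx\= \kill
{\bf Algorithm I}\\
1) For $j=0,1,\ldots,s-1$\\
\> 1.1) Draw $\lceil(s-j+1)p_0^{-r}\rceil$ independent $p_0$-random sets.\\
\> 1.2) For each drawn set $S$, query all the $S$-corners of $h$.\\
\> 1.3) If all the answers are $0$, go to step 2.\\
\> 1.4) Run {\bf Find-Term} on one corner with answer $1$\\
\>\> and add the new term to $h$.\\
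2) Output $h$.
\end{tabbing}
\end{minipage}}
\end{center}
\caption{Finding one term in each stage.}
\label{AlgI}
\end{figure}

\begin{theorem}\label{thmI}
For all $r$ and $s$, Algorithm~I is a Monte Carlo learning algorithm that asks
$O((1+s/r)^2\,T+rs\log(nq))$ queries and runs in expected time
$B\cdot poly(n,s,\log q)$. In particular, for $r>s$ it asks
$$O\big(\sqrt s\,B+rs\log(nq)\big)$$
queries.
\end{theorem}
\begin{proof}
If all $s$ stages add a term, then $h\equiv f$. Suppose $h\not\equiv f$ at the
start of stage $j$. Each drawn set contains the set $I$ of Lemma~\ref{test} with
probability at least $p_0^r$. So the algorithm stops in this stage with
probability at most $e^{-(s-j+1)}$. The total failure probability is at most
$\sum_{i\ge2}e^{-i}<1/4$.

In stage $j$, the formula $h$ has $j$ terms and the drawn sets are independent
of it. By Theorem~\ref{main}, the expected number of queries in step 1.2 over
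all the stages is at most
$$\sum_{j=0}^{s-1}2(s-j+1)p_0^{-r}(1-p_0^2)^{-j}
\le2T\sum_{i\ge0}(i+2)(1-p_0^2)^i\le\frac{4T}{p_0^4}.$$
Since $p_0^{-2}\le1+2s/r$, the query bounds follow from (\ref{TB}).

For the time bound, we must list the $S$-corners of $h$. For level terms, insert
the terms of $h_S$ one at a time. Every new maximal zero is an old one, or an old
one with a single entry lowered to $\tau_i-1$, and maximality is easy to check.
Theorem~\ref{main} bounds the expected length of each intermediate list. For
product terms, replace the $i$th threshold $\theta_i$ by $\theta_i-\eta^i$, where
$\eta>0$ is sufficiently small and is handled symbolically. The perturbed system
is nondegenerate, so its vertices can be listed in polynomial time per vertex
\cite{AF92}. Their limits as $\eta\to0$ include all the vertices of $P(h)_S$.
Item 1 of Theorem~\ref{main} applies to the perturbed polyhedron as well.
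\end{proof}

\subsubsection{Deterministic Algorithm}
{\bf Algorithm II} is Algorithm~I with step 1.1 replaced by a greedy choice of
the sets, described in the next proof.

\begin{theorem}\label{thmII}
For all $r$ and $s$, Algorithm~II is a deterministic learning algorithm that
asks
$$O\big((r+s)\sqrt{\min(r,s)}\,(\log s)B+rs\log(nq)\big)$$
queries.
\end{theorem}
\begin{proof}
In stage $j$, let $V$ be the set of variables of $h$. Consider the following
weighted set cover problem. The elements are the subsets of $V$ of size
$\min(r,|V|)$, and there are at most $\binom{rs}{r}\le(es)^r$ of them. A set
$S\subseteq V$ covers its subsets and costs $\nu(h,S)$. Give $S$ a weight equal
to $p_0^{-r}$ times the probability that a $p_0$-random subset of $V$ is $S$.
This is a fractional cover. By Theorem~\ref{main}, its cost is at most
$p_0^{-r}(1-p_0^2)^{-j}$. The greedy algorithm \cite{C79} finds a cover whose
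cost is larger by a factor of at most $1+r\ln(es)$.

Algorithm~II uses the sets $S\cup([n]\setminus V)$, for $S$ in this cover. The
added variables do not appear in $h$, so they do not change the number of
corners. Every set of at most $r$ variables lies in one of these sets, so by
Lemma~\ref{test} the algorithm is correct. Summing over $j$ gives at most
$(1+r\ln(es))\,T/p_0^2=O((r+s)T\log s)$ queries.
\end{proof}

\subsection{The case $r\le s$}
When $s$ is much larger than $r$, many stages of Algorithm~I are almost as
expensive as the last one. To avoid this, we learn all of $f_S$ before moving to
the next set $S$. The queries can then be charged to the corners of the target
itself. The procedure is in Figure~\ref{Comp}.

\begin{figure}[h!]
\begin{center}
\fbox{\begin{minipage}{28em}
\begin{tabbing}
xxx\=xxx\=xxx\= \kill
{\bf Complete($S$)}\\
While $h$ has an $S$-corner $a$ not yet answered $0$ in this call\\
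\> 1) Query $a$.\\
\> 2) If $f(a)=1$, run {\bf Find-Term} and add the new term to $h$.
\end{tabbing}
\end{minipage}}
\end{center}
\caption{Learning $f_S$.}
\label{Comp}
\end{figure}

\begin{lemma}\label{complete}
When {\bf Complete($S$)} ends, $h_S\equiv f_S$. Whatever the subformula $h$ is
at the start of the call, step 1 gets the answer $0$ at most $\nu(f,S)$ times.
Over any sequence of calls, it gets the answer $1$ at most $s$ times.
\end{lemma}
\begin{proof}
Every answer $1$ adds a term of $f$ to $h$. By item 2 of Lemma~\ref{corner}, the
assignments answered $0$ in one call are distinct $S$-corners of $f$. So the
call ends, and then item 1 of Lemma~\ref{corner} applies.
\end{proof}

Therefore $h\equiv f$ once the support of every term of $f$ is contained in some
set on which {\bf Complete} has been run.

\subsubsection{Monte Carlo Algorithm}
{\bf Algorithm III}: Draw $\lceil p_0^{-r}\ln(4s)\rceil$ independent
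$p_0$-random sets, run {\bf Complete} on each of them, and output $h$.

\begin{theorem}\label{thmIII}
For $r\le s$, Algorithm~III is a Monte Carlo learning algorithm that asks
$$O\big(\sqrt r\,(\log s)B+rs\log(nq)\big)$$
queries.
\end{theorem}
\begin{proof}
The support of a given term lies in none of the sets with probability at most
$1/(4s)$. So the algorithm fails with probability at most $1/4$. Since $r\le s$,
we have $1-p_0^2\ge1/2$. By Lemma~\ref{complete} and Theorem~\ref{main}, the
expected number of answers $0$ is at most
$$\lceil p_0^{-r}\ln(4s)\rceil(1-p_0^2)^{-s}\le4T\ln(4s).$$
The result follows from (\ref{TB}).
\end{proof}

\subsubsection{Las Vegas Algorithm}
{\bf Algorithm IV}: Let $k=\lceil r/p_0\rceil$. Give each variable an
independent uniform color from $[k]$. For every set of $r$ colors, run
{\bf Complete} on the set of all variables that have these colors. Output $h$.

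\begin{theorem}\label{thmIV}
For $r\le s$, Algorithm~IV is a Las Vegas learning algorithm that asks
$$O\big(e^rB+rs\log(nq)\big)$$
queries.
\end{theorem}
\begin{proof}
The variables of a term have at most $r$ colors, so the output is always
correct. Each of the $\binom kr$ sets is $(r/k)$-random, and $r/k\le p_0$. We
have $k^r\le(r/p_0)^r(1+1/r)^r\le e(r/p_0)^r$ and $r!\ge\sqrt r\,(r/e)^r$. By
Lemma~\ref{complete} and Theorem~\ref{main}, the expected number of answers $0$
is at most
$$\binom kr(1-p_0^2)^{-s}\le\frac{e^{r+1}}{\sqrt r}\,p_0^{-r}(1-p_0^2)^{-s}
\le\frac{2e^{r+1}}{\sqrt r}\,T=O(e^rB).\qedhere$$
\end{proof}

We have $B=\Theta(s^{r/2})$ for fixed $r$ and $B=\Theta(r^{s-1})$ for fixed $s$.
So Theorems~\ref{thmI} and~\ref{thmIV}, together with Lemma~\ref{info},
Corollary~\ref{levellb} and Theorem~\ref{productlb}, give the following.

\begin{corollary}
Let $n\ge r(r+s)$. Consider level terms with any $q$, or product terms with
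$q\ge(r+s)^{2r+5}$. The randomized query complexity of learning $s$-term
$r$-MDNF is $\Theta(s^{r/2}+s\log(nq))$ for fixed $r$ and
$\Theta(r^{s-1}+r\log(nq))$ for fixed $s$.
\end{corollary}

\section{Conclusion and Open Problems}
We showed that for fixed $r$ or fixed $s$, concentrations change the randomized
query complexity of learning $s$-term $r$-MDNF only by a constant factor and by
the bits needed to describe them. For product terms with large enough $n$ and
$q$, we determined the complexity for all $r$ and $s$, up to a factor
$O(\sqrt s)$ when $r>s$ and $O(\sqrt r\log s)$ when $r\le s$. We do not know
whether $O(B+rs\log(nq))$ queries always suffice. For level terms a gap of
$2^{O(\min(r,s))}$ remains, and it would be interesting to find the right base
of the exponential.

Our deterministic bound is larger than the randomized ones by a factor
polynomial in $r$ and $s$. Can this factor be removed? Another question concerns
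additive terms $[\sum_iw_ix_i>\theta]$. Such a term need not vanish when one of
its variables is absent, so Theorem~\ref{main} does not apply to it.

\end{document}
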